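\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper,hmargin=0.95in,vmargin=1.1in]{geometry}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Online Budget Allocation for Maximizing Influence Spread:\\ A $1/6$-Competitive Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online budgeted influence maximization, agents arrive in a random order, each must be given an irrevocable share of a common budget, and the objective is a monotone submodular function over the integer lattice. Avigdor-Elgrabli, Blocq, Gamzu and Orda introduced this problem and obtained a competitive ratio of $1/(15e) \approx 1/40.8$.

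For the submodular setting, we give a $1/6$-competitive algorithm. It also applies to the monotone submodular knapsack secretary problem, where the best known ratio was $1/9.39$. Like those two earlier bounds, ours places no restriction on the running time.

For the separable setting, in which the influences of different agents add up, we give a polynomial-time $1/5$-competitive algorithm. This improves the best known ratios for the knapsack secretary problem ($1/5.59$) and for generalized assignment in random order ($1/6.52$).
\end{abstract}

\section{Introduction}
A viral marketing campaign must decide whom to approach and how much to spend on each person. The influence maximization problem of Kempe, Kleinberg and Tardos~\cite{KKT} addresses the first decision. Avigdor-Elgrabli, Blocq, Gamzu and Orda~\cite{ABGO} proposed a model that addresses both, and showed that budgeted propagation in a network leads to influence functions that are monotone and submodular over the integer lattice. Their offline approximation guarantee and their price of anarchy bound are tight. Their online guarantee, a competitive ratio of $1/(15e)$ for agents that arrive in a random order, is the subject of this paper.

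Two kinds of instances pull an online algorithm in opposite directions. Think of a merchant who offers discounts to the visitors of a store. If one visitor is far more influential than the rest and requires the whole budget, then a single small discount given earlier is ruinous. If the value is spread over many visitors, then the merchant should start spending early. The algorithm of~\cite{ABGO} tosses a coin to decide which kind of instance to prepare for, and loses much of the value on the runs in which it guessed wrong. We instead control the distribution of the remaining budget over all runs, and let large and small allocations compete for one common spending allowance.

\subsection{Our results}
\noindent {\bf A submodular setting.} We develop a $1/6$-competitive algorithm for the online problem of~\cite{ABGO} (Theorem~\ref{thm:main}). It needs neither diminishing returns within a coordinate nor a bound on the influence of a single agent. The table below compares our guarantees with the best previous ones known to us.

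\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Previous ratio & This paper\\
\hline
Submodular budget allocation over the integer lattice & $1/(15e)$ \cite{ABGO} & $1/6$\\
Monotone submodular knapsack secretary & $1/9.39$ \cite{KK26} & $1/6$\\
Knapsack secretary & $1/5.59$ \cite{BCFT} & $1/5$\\
Generalized assignment in random order & $1/6.52$ \cite{KK25} & $1/5$\\
\hline
\end{tabular}
\end{center}

For every set $S$ of agents that may have arrived, the algorithm computes a price at which the expected spending meets a fixed schedule. The charge for an allocation is a concave function of its size. We choose this function so that, on every single run, the loss from exhausting the budget and the loss from overlapping influence are covered by one inequality (Lemma~\ref{lem:path}). What remains is an additive problem with no dependence on the history, which we solve with a second moment bound.

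The algorithm takes exponential time. The previous bounds in the first two rows also rely on solving offline problems exactly; the best polynomial-time ratio for the second row remains $1/14.85$~\cite{KK26}. We do not claim that our constants are optimal.

\smallskip \noindent {\bf A separable setting.} When the influence is a sum of functions of the individual budgets, the prices can be replaced by one small linear program per arrival. This gives a polynomial-time $1/5$-competitive algorithm (Theorem~\ref{thm:sep}), which extends to several budgets (Corollary~\ref{cor:gap}).

\subsection{Related work}
The knapsack secretary problem extends the classical secretary problem~\cite{Dynkin} and is due to Babaioff et al.~\cite{BIKK}, who obtained the ratio $1/(10e)$. Later work reached $1/8.06$~\cite{KRTV}, $1/6.65$~\cite{AKL}, $1/6.52$~\cite{KK25} and $1/5.59$~\cite{BCFT}. The bounds of~\cite{KRTV,KK25} hold for generalized assignment as well. The ratio $1/e$ is not attainable~\cite{BCFT,GPP}, and Garbea, Patel and Pountourakis~\cite{GPP} give the explicit upper bound $0.36437$.

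For monotone submodular set functions under a knapsack constraint, Bateni, Hajiaghayi and Zadimoghaddam~\cite{BHZ} gave a constant ratio, and Feldman, Naor and Schwartz~\cite{FNS} obtained $1/(20e)$. Klimm and Knaack~\cite{KK26} improved this to $1/\sqrt{e}-1/2 \approx 1/9.39$, even for several knapsacks, by building on the analysis of Kesselheim and T\"onnis~\cite{KT}. For matroid constraints, Abdi et al.~\cite{ABHKM} recently obtained the optimal ratio $1/e$.

Several of our ingredients come from earlier work. The idea of storing a distribution of states for every subset of the observed agents, and choosing each decision rule so as to preserve an invariant, appears in the work of B\'erczi et al.~\cite{BDLSV} on linear matroids. Jiang, Ma and Zhang~\cite{JMZ} manage the distribution of used capacity across runs in stochastic knapsack problems, keeping some runs empty for large items. Bounding the expected load and treating the overflowing item separately is the approach of~\cite{KK25,KK26}. The comparison of a threshold rule with the optimum through the prices paid and the surplus missed is standard; see~\cite{FNS,ABGO,ABHKM}. Lemma~\ref{lem:path} averages this comparison over a random stopping level. The quadratic inequality in Lemma~\ref{lem:sample} is the one behind Scarf's inventory bound~\cite{Scarf}.

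\section{Preliminaries}\label{sec:prelim}
There are $n$ agents. Agent $i$ may receive a \emph{level} $b_i \in \{0,\ldots,c_i\}$, and level $k$ has \emph{size} $z_i(k) \in [0,1]$, where $z_i$ is non-decreasing and $z_i(0)=0$. An allocation $b$ is feasible if its \emph{load} $\sum_i z_i(b_i)$ is at most $1$. The model of~\cite{ABGO}, with budget $B$ and capacities $c_i \le B$, is the case $z_i(k)=k/B$. The submodular knapsack secretary problem is the case $c_i=1$. We write $\chi_i$ for the $i$th unit vector, $\vee$ and $\wedge$ for the coordinate-wise maximum and minimum, and $y^+$ for $\max\{y,0\}$.

\begin{definition}
A function $f$ from allocations to $\mathbb{R}_+$ is \emph{monotone} if $y \le y'$ implies $f(y) \le f(y')$. It is \emph{submodular} if $f(y)+f(y') \ge f(y \vee y')+f(y \wedge y')$ for all $y,y'$.
\end{definition}

The algorithm knows $n$, and the agents arrive in a uniformly random order. When agent $i$ arrives, the algorithm learns $c_i$ and $z_i$, may evaluate $f$ on vectors supported on the agents seen so far, and must fix $b_i$. It is \emph{$\alpha$-competitive} if it always returns a feasible allocation $b$ and $\E[f(b)] \ge \alpha \cdot \opt$ on every instance, where $\opt$ is the largest value of a feasible allocation. Subtracting $f(0)$ can only decrease this ratio, so we assume that $f(0)=0$.

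\begin{lemma}[Lemmas 2.2 and 2.3 of \cite{SKIK}]\label{lem:sub}
Let $f$ be monotone and submodular. Then (a) the marginal $f(y \vee k\chi_i)-f(y)$ is non-increasing in $y$, and (b) $f(y \vee y') \le f(y)+\sum_i \big(f(y \vee y'_i\chi_i)-f(y)\big)$ for all $y,y'$.
\end{lemma}

We adopt two conventions. First, we insert dummy agents with $c_i=0$ at uniformly random positions, so that there are $N=\max\{n,N_0\}$ agents in a uniformly random order. Here $N_0$ is a sufficiently large absolute constant. Second, each agent receives an independent uniform label from $[0,1]$ on arrival, and all ties in our computations are broken by these labels. We condition on the labels throughout. The order is then still uniform, and anything computed from a set of agents does not depend on the order in which they arrived. We let $i_j$ be the agent arriving at step $j$, and $S_j=\{i_1,\ldots,i_j\}$.

For the analysis, fix an optimal allocation $x$, and let $x_G$ be its restriction to a set $G$ of agents. Define
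$$
s_i=z_i(x_i), \qquad w_i=f(x_{\{1,\ldots,i\}})-f(x_{\{1,\ldots,i-1\}}), \qquad m_i=f(c_i\chi_i) \ .
$$
Monotonicity and Lemma~\ref{lem:sub}(a) give
\begin{equation}\label{eq:w}
\sum_i w_i=\opt, \qquad 0 \le w_i \le m_i, \qquad \sum_{i \in G} w_i \le f(x_G) \ \text{ for every } G.
\end{equation}
Agent $i$ is \emph{large} if $s_i>1/2$, and \emph{small} otherwise. There is at most one large agent.

\section{A Submodular Model}\label{sec:main}
\begin{theorem}\label{thm:main}
There is a randomized $1/6$-competitive algorithm for online budgeted influence maximization with a monotone submodular function over the integer lattice.
\end{theorem}

\subsection{The algorithm}\label{sec:alg}
\noindent {\bf States.} A \emph{state} consists of the current allocation and one of three statuses. A \emph{reserved} state has allocated nothing. It may give a single agent her top level $c_i$, and it then becomes \emph{closed}. An \emph{open} state has load less than $1/2$. It may allocate any level of size at most $1/2$, and becomes closed when its load reaches or passes $1/2$. A closed state allocates nothing more. A reserved state may also be declared open. These restrictions ensure feasibility.

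Let $\kappa=7/10$, and define
$$
\psi(\ell)=\frac{1-(1-\kappa)^{(1-2\ell)^+}}{\kappa}, \qquad \sigma(s)=\frac{1-(1-\kappa)^{2s}}{\kappa} \ .
$$
The \emph{potential} of a state is $1$ if it is reserved, $\psi(\ell)$ if it is open with load $\ell$, and $0$ if it is closed. Since $\psi(0)=1$, opening a reserved state does not change its potential.

Consider an open state with allocation $b$ and load $\ell$, and an arriving agent $i$. A level $k$ with $z_i(k) \le 1/2$ has a \emph{gain}, a \emph{drop} and a \emph{charge}, given respectively by
$$
g_k=f(b \vee k\chi_i)-f(b), \qquad d_k=\psi(\ell)-\psi(\ell+z_i(k)), \qquad \pi_k=\frac{d_k}{1-\kappa\psi(\ell+z_i(k))} \ .
$$
Observe that
$$
1-\kappa\pi_k=\frac{1-\kappa\psi(\ell)}{1-\kappa\psi(\ell+z_i(k))} \ge (1-\kappa)^{2z_i(k)} \ ,
$$
and therefore
\begin{equation}\label{eq:charge}
0 \le \pi_k \le \sigma(z_i(k)) \ .
\end{equation}

\smallskip \noindent {\bf The schedule.} We use the parameters
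\begin{equation}\label{eq:param}
\tau_0=1/8, \qquad \tau_1=1/2, \qquad v=4/5, \qquad a=3/25, \qquad D=3/5 \ ,
\end{equation}
which satisfy $\tau_0 \le \sqrt{a/v} \le \tau_1$. Let $\varphi(t)=0$ for $t<\tau_0$, and $\varphi(t)=\min\{v,a/t^2\}$ for $t \ge \tau_0$. Define $R(t)=a+\int_t^1 \varphi$. Define a continuous function $U$ by $U(0)=1$ and
$$
-U'(t)=\begin{cases} 0 & t<\tau_0,\\ v & \tau_0<t<\tau_1,\\ \varphi(t)+D & t>\tau_1, \end{cases}
$$
and let $Q=U-R$. At time $t$, the probability of being reserved will be $R(t)$, and the expected potential will be at least $U(t)$.

We have $R(t)=a/t$ for $t \ge \sqrt{a/v}$, and $R(t) \ge \sqrt{av} \ge t\varphi(t)$ for smaller $t$. Hence $tR(t)$ is non-decreasing. The function $Q$ is non-increasing since $\varphi \le v$. It is also positive, because for $t \ge \tau_1$,
\begin{equation}\label{eq:Q}
Q(t)=1-v(\tau_1-\tau_0)-a/\tau_1-D(t-\tau_1) \ ,
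\end{equation}
which equals $0.76-0.6t$. Write $R_j,U_j,Q_j$ for the values at $t=j/N$, and define the \emph{allowances}
$$
A_j=j(R_{j-1}-R_j), \qquad C_j=j(U_{j-1}-U_j) \ .
$$
The monotonicity of $tR(t)$ and of $Q$ gives $A_j \le R_{j-1}$ and $A_j \le C_j$.

\smallskip \noindent {\bf Decision rules.} By induction on $|S|$, we define for every set $S$ of agents a finitely supported distribution $\cD_S$ over states. The distribution $\cD_\emptyset$ has the zero allocation, and is reserved with probability $R_0$ and open otherwise. Now let $|S|=j \ge 1$. A \emph{rule} for $S$ consists of
\begin{itemize}
\item numbers $r_i \ge 0$, for $i \in S$, with $\sum_{i \in S} r_i \le A_j$;
\item for every $i \in S$ and every open state in the support of $\cD_{S \setminus \{i\}}$, a distribution over the levels of $i$ that have size at most $1/2$.
\end{itemize}
Let $\bar d_i$ be the expected drop when a state is drawn from $\cD_{S \setminus \{i\}}$ and a level of $i$ is drawn according to the rule, counting $0$ for states that are not open. The \emph{consumption} of the rule is $F=\sum_{i \in S}(r_i+\bar d_i)$. For a price $\lambda \ge 0$, a rule is \emph{$\lambda$-greedy} if its vector $r$ maximizes $\sum_i r_i(m_i-\lambda)$ subject to the constraints above, and each of its distributions is supported on levels that maximize $g_k-\lambda\pi_k$.

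\begin{lemma}\label{lem:price}
There are a price $\lambda \ge 0$ and a $\lambda$-greedy rule such that $F \le C_j$ and $\lambda F=\lambda C_j$.
\end{lemma}
\begin{proof}
The rules form a polytope on which $F$ is linear. For each $\lambda$, the $\lambda$-greedy rules form a non-empty convex set, and the set of pairs consisting of a price $\lambda$ and a $\lambda$-greedy rule is closed. If $\lambda$ is large enough, every $\lambda$-greedy rule has $r=0$ and uses only levels of zero charge, so $F=0$.

Let $\lambda^*$ be the infimum of the prices that admit a greedy rule with $F \le C_j$. By compactness, $\lambda^*$ admits such a rule, and we are done if $\lambda^*=0$. Otherwise, a limit of greedy rules for prices increasing to $\lambda^*$ is a $\lambda^*$-greedy rule with $F \ge C_j$. A convex combination of the two rules has $F=C_j$.
\end{proof}

Fix such a price $\lambda(S)$ and such a rule. The \emph{transition} of $S$ for an agent $i \in S$ acts on a state in two stages.
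\begin{enumerate}
\item A reserved state allocates $c_i$ and closes with probability $r_i/R_{j-1}$. An open state allocates a level drawn from its distribution in the rule.
\item A state that is still reserved becomes open with probability $1-R_j/(R_{j-1}-\frac1j\sum_{l \in S} r_l)$.
\end{enumerate}
Both probabilities lie in $[0,1]$, because $\sum_l r_l \le A_j \le R_{j-1}$ and $R_{j-1}-A_j/j=R_j$. To define $\cD_S$, we choose $i \in S$ uniformly, draw a state from $\cD_{S \setminus \{i\}}$, and apply the transition of $S$ for $i$. The entire construction uses only the data of the agents in $S$, so Algorithm~\ref{alg:main} is an online algorithm.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{a randomly ordered sequence of $N$ agents, including the dummy agents}
\Output{a feasible allocation $b$}
draw a state from $\cD_\emptyset$\;
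\For{$j=1,\ldots,N$}{
observe agent $i_j$\;
compute the price, the rule and $\cD_S$ for all $S \subseteq S_j$ that contain $i_j$, in order of size\;
apply the transition of $S_j$ for $i_j$ to the current state\;
}
\textbf{return} the allocation of the current state
\caption{Scheduled Pricing\label{alg:main}}
\end{algorithm}

\subsection{Analysis}
We first check that the algorithm follows its schedule. We then bound the value of a single run, use that bound to pass to an additive problem, and finally solve the additive problem.

\begin{lemma}\label{lem:inv}
Conditioned on $S_j=S$, the state after step $j$ has distribution $\cD_S$. Under $\cD_S$, the probability of being reserved is $R_j$ and the expected potential is at least $U_j$. In particular, the open states contribute at least $Q_j$ to the expected potential.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being immediate. Given $S_j=S$, the agent $i_j$ is uniform in $S$. Given also that $i_j=i$, the preceding agents are in a uniform order, so the preceding state has distribution $\cD_{S \setminus \{i\}}$. This proves the first claim. After the first stage of the transition, the probability of being reserved is $R_{j-1}-\frac1j\sum_i r_i$, and the second stage reduces it to $R_j$. The first stage lowers the expected potential by $F/j \le U_{j-1}-U_j$, and the second does not change it.
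\end{proof}

For a small agent $i$, write $\sigma_i=\sigma(s_i)$. Fix a run, and let $\lambda_j=\lambda(S_j)$. Define
$$
e_j=\begin{cases} (w_{i_j}-\lambda_j\sigma_{i_j})^+ & \text{if $i_j$ is small,}\\ 0 & \text{otherwise.} \end{cases}
$$
Let $J$ be the set of steps that begin in an open state. For $j \in J$, let $\psi_j^-$ and $\psi_j^+$ be the potentials before and after step $j$. The next lemma is the only place in which the analysis deals with the overlap between the influences of the agents that the algorithm selects.

\begin{lemma}\label{lem:path}
On every run with $J \ne \emptyset$, the final allocation $b$ satisfies
$$
f(b) \ge \sum_{j \in J} \Big( \kappa\psi_j^- e_j+\lambda_j(\psi_j^- -\psi_j^+) \Big) \ .
$$
\end{lemma}
\begin{proof}
The set $J$ is an interval of steps, and all allocations of the run take place in it. Let $b^j$ be the allocation after step $j$, and let $G_j=f(b^j)-f(b^{j-1})$. Let $P_j$ be $\lambda_j$ times the charge of the level chosen at step $j$. Level $0$ has zero gain and zero charge, so $G_j \ge P_j$.

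Write $\Delta_i(y)=f(y \vee x_i\chi_i)-f(y)$. Suppose that $j \in J$ and that $i=i_j$ is small. The level $x_i$ was available at step $j$, so the greedy choice and~\eqref{eq:charge} give
\begin{equation}\label{eq:before}
\Delta_i(b^{j-1}) \le \lambda_j\sigma_i+(G_j-P_j) \ .
\end{equation}
If the chosen level is at least $x_i$, then $\Delta_i(b^j)=0$. Otherwise $\Delta_i(b^j)=\Delta_i(b^{j-1})-G_j$. In both cases,
\begin{equation}\label{eq:after}
\Delta_i(b^j) \le \lambda_j\sigma_i \ .
\end{equation}

We claim that for every $\theta \in (0,1)$,
\begin{equation}\label{eq:theta}
f(b) \ge \sum_{j \in J:\ \kappa\psi_j^->\theta} e_j \ + \sum_{j \in J:\ \kappa\psi_j^+ \le \theta} P_j \ .
\end{equation}
If $\theta \ge \kappa$, the first sum is empty, and the claim follows from $f(b)=\sum_{j \in J} G_j$. Suppose that $\theta<\kappa$, and let $h$ be the first step in $J$ with $\kappa\psi_h^+ \le \theta$. If there is no such step, set $h=N+1$ and $G_h=P_h=0$. The first sum in~\eqref{eq:theta} ranges over the steps $j \le h$ of $J$, and the second over the steps $j \ge h$.

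Let $H=\{j \in J : j \le h,\ e_j>0\}$. By~\eqref{eq:w}, monotonicity and Lemma~\ref{lem:sub}(b),
$$
\sum_{j \in H} w_{i_j} \le f(b^{h-1})+\sum_{j \in H} \Delta_{i_j}(b^{h-1}) \le f(b^{h-1})+\sum_{j \in H} \lambda_j\sigma_{i_j}+(G_h-P_h) \ .
$$
The second inequality uses~\eqref{eq:after} and Lemma~\ref{lem:sub}(a) for $j<h$, and~\eqref{eq:before} for $j=h$. Thus $\sum_{j \in H} e_j \le f(b^{h-1})+G_h-P_h$. On the other hand,
$$
f(b) \ge f(b^{h-1})+(G_h-P_h)+\sum_{j \in J:\ j \ge h} P_j \ ,
$$
which proves~\eqref{eq:theta}.

Integrating~\eqref{eq:theta} over $\theta \in (0,1)$ gives $f(b) \ge \sum_{j \in J}\big(\kappa\psi_j^-e_j+(1-\kappa\psi_j^+)P_j\big)$. By the definition of the charge, $(1-\kappa\psi_j^+)P_j=\lambda_j(\psi_j^- -\psi_j^+)$.
\end{proof}

We now eliminate the prices. Define the \emph{ceiling} $q(t)=\kappa Q(t)$.

\begin{definition}
A \emph{plan} for a set $S$ of size $j$ consists of numbers $r'_i \ge 0$ and $0 \le p'_i \le q((j-1)/N)$, for $i \in S$, such that $p'_i=0$ for a large agent, and
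$$
\sum_{i \in S} r'_i \le A_j, \qquad \sum_{i \in S} r'_i+\sum_{i \in S \text{ small}} \sigma_i p'_i \le C_j \ .
$$
Let $W(S)$ be the maximum of $\sum_{i \in S} w_i(r'_i+p'_i)$ over all plans for $S$.
\end{definition}

Plans appear only in the analysis, so they may depend on the optimal allocation.

\begin{lemma}\label{lem:plan}
Algorithm~\ref{alg:main} satisfies $\E[f(b)] \ge \sum_{j=1}^N \E[W(S_j)]/j$.
\end{lemma}
\begin{proof}
Credit step $j$ with $m_{i_j}$ if a reserved state allocates at that step, with the $j$th term of Lemma~\ref{lem:path} if $j \in J$, and with $0$ otherwise. A run in which a reserved state allocates has $J=\emptyset$. Hence the total credit is at most $f(b)$ on every run.

Condition on $S_j=S$, and let $\lambda=\lambda(S)$. By Lemma~\ref{lem:inv}, $j$ times the expected credit of step $j$ is at least
\begin{align*}
&\sum_{i \in S} r_im_i+\lambda\sum_{i \in S}\bar d_i+\kappa Q_{j-1}\sum_{i \in S \text{ small}}(w_i-\lambda\sigma_i)^+\\
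&\qquad =\lambda C_j+\sum_{i \in S} r_i(m_i-\lambda)+\kappa Q_{j-1}\sum_{i \in S \text{ small}}(w_i-\lambda\sigma_i)^+ \ ,
\end{align*}
where we used $\lambda F=\lambda C_j$. Let $(r',p')$ be any plan for $S$. Since the rule is $\lambda$-greedy and $m_i \ge w_i$, the last expression is at least
$$
\lambda C_j+\sum_{i \in S} r'_i(w_i-\lambda)+\sum_{i \in S \text{ small}} p'_i(w_i-\lambda\sigma_i) \ \ge\ \sum_{i \in S} w_i(r'_i+p'_i) \ . \qedhere
$$
\end{proof}

It remains to construct good plans. Let $\rho(s)=\sigma(s)/s$, extended continuously to $s=0$, and let $u(t)=(1-t)/t$. The next two lemmas use nothing about $\sigma$ and $q$ except that $2 \le \rho \le 4$ on $[0,1/2]$ and that $q$ is non-increasing and at most $1$. This will let us reuse them in Section~\ref{sec:sep}.

\begin{lemma}\label{lem:sample}
Let $I$ be a set of small agents with $\sum_{i \in I}s_i \le L$. Let $S \subseteq I$ be a random set that contains each agent with probability $t>0$, and each pair of distinct agents with probability at most $t^2$.
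\begin{enumerate}
\item[(a)] Let $p \ge 0$ and $0 \le \zeta<V$. There are $p'_i(S) \in [0,p]$ with $\sum_{i \in S}\sigma_ip'_i(S) \le tV$ for every $S$, such that $\frac1t\E\big[\sum_{i \in S}w_ip'_i(S)\big] \ge \sum_{i \in I}w_i\alpha_i$, where
$$
\alpha_i=p-\frac{1}{4(V-\zeta)}\left(\frac{(pL\rho(s_i)-\zeta)^2}{L\rho(s_i)}+p^2\sigma_i\,u(t)\right) \ .
$$
\item[(b)] There are $y_i(S) \ge 0$ with $\sum_{i \in S}y_i(S) \le 1$ for every $S$, such that
$$
\E\Big[\sum_{i \in S}w_iy_i(S)\Big] \ge \sum_{i \in I}\frac{w_is_i}{L+u(t)/2} \ .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Agents with $s_i=0$ receive $p'_i=p$ and $y_i=0$, so we may assume that every $s_i$ is positive.

(a) Order $I$ by non-increasing $w_i/\sigma_i$. Scan the agents of $S$ in this order, and give each the largest $p'_i \le p$ that the constraint allows. For a prefix $K$ of the order, we then have $\sum_{i \in K \cap S}\sigma_ip'_i=\min\{tV,Z\}$, where $Z=p\sum_{i \in K \cap S}\sigma_i$. By summation by parts, it suffices to show for every prefix $K$ that
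\begin{equation}\label{eq:prefix}
\tfrac1t\,\E\big[\min\{tV,Z\}\big] \ge \sum_{i \in K}\sigma_i\alpha_i \ .
\end{equation}
Let $z=t\zeta\sum_{i \in K}s_i/L$, so that $tV-z \ge t(V-\zeta)>0$. The inequality $(Y-G)^+ \le Y^2/(4G)$ holds for all real $Y$ and all $G>0$. Applying it with $Y=Z-z$ and $G=tV-z$ gives
$$
\min\{tV,Z\} \ge Z-\frac{(Z-z)^2}{4t(V-\zeta)} \ .
$$
The indicators of the events $i \in S$ have non-positive covariances, so $\mathrm{Var}[Z] \le t(1-t)p^2\sum_{i \in K}\sigma_i^2$. By the Cauchy--Schwarz inequality and $\sum_{i \in K} s_i/L \le 1$,
$$
(\E[Z]-z)^2=t^2\Big(\sum_{i \in K}\frac{s_i}{L}\big(pL\rho(s_i)-\zeta\big)\Big)^2 \le t^2\sum_{i \in K}\sigma_i\frac{(pL\rho(s_i)-\zeta)^2}{L\rho(s_i)} \ .
$$
Together with $\E[Z]=tp\sum_{i \in K}\sigma_i$, these bounds yield~\eqref{eq:prefix}.

(b) Let $y_i(S)=s_i/\sum_{l \in S}s_l$. Conditioned on $i \in S$, the expected denominator is at most $s_i+t(L-s_i)=t(L+s_iu(t))$. By Jensen's inequality, the expected coefficient of $w_i$ is at least $s_i/(L+s_iu(t))$. Finally, $s_i \le 1/2$.
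\end{proof}

We distinguish two cases. In \emph{Case I} there is no large agent, and we set $L=1$ and $\eta(t)=1$. In \emph{Case II} there is a large agent, and we set $L=1/2$ and $\eta(t)=1-t$. In both cases, the small agents have total size at most $L$, and $\eta(j/N)$ is the probability that $S_j$ contains no large agent.

Choose $T \in [\tau_1,1)$ such that $-U' \ge v$ on $(\tau_0,T)$ wherever the derivative exists. The \emph{first phase} is the interval $[\tau_0,T]$, with capacity $V=v$ and weight $\omega(t)=\eta(t)$. The \emph{second phase} is $[T,1]$, with capacity $V=D$ and weight $\omega(t)=1$. For each phase, choose a constant $\zeta \in [0,V)$ and an affine function $p(t)$ with $0 \le p(t) \le q(t)$ on that phase. Let
$$
M_0=\int\omega, \qquad M_1=\int\omega p, \qquad M_2=\int\omega p^2, \qquad M_3=\int\omega p^2u
$$
be the corresponding integrals over the phase, and define
\begin{equation}\label{eq:h}
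\Phi(s)=\sum_{\text{phases}}\left(M_1-\frac{L\rho(s)M_2-2\zeta M_1+\dfrac{\zeta^2M_0}{L\rho(s)}+\sigma(s)M_3}{4(V-\zeta)}\right)+s\int_T^1\frac{\eta(t)\varphi(t)}{L+u(t)/2}\,dt \ .
\end{equation}

\begin{lemma}\label{lem:int}
For any such choices,
$$
\sum_{j=1}^N\frac{\E[W(S_j)]}{j} \ \ge\ \sum_{i \text{ small}}w_i\Phi(s_i)+\sum_{i \text{ large}}w_i\int_0^1t\varphi(t)\,dt-O(1/N)\cdot\opt \ ,
$$
where the hidden constant depends only on the schedule and on these choices, and not on the instance.
\end{lemma}
\begin{proof}
Consider a step $j$ for which $[(j-1)/N,j/N]$ lies within one phase, and let $t=j/N$. All other steps use the zero plan. We have $A_j/j=\varphi(t)/N+O(N^{-2})$. Moreover, $C_j \ge \max\{A_j,tv\}$ in the first phase, and $C_j=A_j+tD$ in the second. Let $I$ be the set of small agents. We define a plan for $S_j$ as follows, setting all unspecified entries to $0$.
\begin{itemize}
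\item In either phase, if $S_j$ contains the large agent, she receives $r'_i=A_j$.
\item In the first phase, if $S_j$ contains no large agent, the small agents receive the values $p'_i$ of Lemma~\ref{lem:sample}(a), with $p=p(t)$ and total allowance $tv$.
\item In the second phase, the small agents always receive the values $p'_i$ of Lemma~\ref{lem:sample}(a), with $p=p(t)$ and total allowance $tD$. If $S_j$ contains no large agent, they also receive $r'_i=A_jy_i$, with $y_i$ as in Lemma~\ref{lem:sample}(b).
\end{itemize}
The bounds on $C_j$, and $p(t) \le q(t) \le q((j-1)/N)$, show that this is a plan.

The set $S_j$ is a uniform $j$-subset of the $N$ agents, so $S_j \cap I$ satisfies the hypothesis of Lemma~\ref{lem:sample}. In Case II, conditioned on the absence of the large agent, $S_j$ is a uniform $j$-subset of the other $N-1$ agents. There we apply the lemma with $j/(N-1)$ in place of $t$, and with $v(N-1)/N$ in place of $v$, which leaves the total allowance $tv$ unchanged. Since $t \ge \tau_0$, $2 \le \rho \le 4$, and $V-\zeta$ is a positive constant, this changes the bounds of the lemma by $O(1/N)$ per unit of weight.

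Up to an error of $O(N^{-2})$, the coefficient of $w_i$ in the resulting lower bound on $\E[W(S_j)]/j$ is therefore as follows. For the large agent, it is $t\varphi(t)/N$. For a small agent, it is $\omega(t)\alpha_i/N$, and in the second phase there is the additional term $\eta(t)\varphi(t)s_i/(N(L+u(t)/2))$. These expressions are uniformly bounded and Lipschitz in $t$ on each phase after multiplication by $N$. Summing over $j$, and expanding the square in $\alpha_i$, gives the claim.
\end{proof}

We also record that
\begin{equation}\label{eq:large}
\int_0^1t\varphi(t)\,dt=\frac a2-\frac{v\tau_0^2}{2}+\frac a2\ln\frac va \ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With the parameters~\eqref{eq:param}, the integral~\eqref{eq:large} equals $0.05375+0.06\ln(20/3)>0.1675$. For the small agents, we make the following choices.
\begin{center}
\begin{tabular}{c|c|cc|cc}
\hline
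 & & \multicolumn{2}{c|}{first phase} & \multicolumn{2}{c}{second phase}\\
Case & $T$ & $p(t)$ & $\zeta$ & $p(t)$ & $\zeta$\\
\hline
I & $0.6$ & $0.28$ & $0.4$ & $0.532-0.42t$ & $0.4$\\
II & $0.5$ & $0.32$ & $0.12$ & $0.532-0.42t$ & $0.2$\\
\hline
\end{tabular}
\end{center}
These choices are admissible. Indeed, $q$ is non-increasing and equals $0.532-0.42t$ for $t \ge 1/2$, so $q(0.6)=0.28$ and $q(0.5)=0.322$. Also, $-U'=0.12/t^2+0.6>v$ on $(0.5,0.6)$.

The integrals in~\eqref{eq:h} are elementary, and are listed in Appendix~\ref{app}. Substituting them, and rounding every coefficient in the unfavorable direction, shows that $\Phi$ is bounded below in the two cases by
\begin{align*}
\Phi_{\rm I}(s)&=0.3563-0.0437\rho(s)-0.1275/\rho(s)-0.0611\sigma(s)+0.0690s \ ,\\
\Phi_{\rm II}(s)&=0.2254-0.0128\rho(s)-0.0278/\rho(s)-0.0369\sigma(s)+0.0463s \ .
\end{align*}
The next table lists their values at five points, rounded down. The first two rows are rounded to the nearest value.
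\begin{center}
\begin{tabular}{c|ccccc}
\hline
$s$ & $0$ & $1/8$ & $1/4$ & $3/8$ & $1/2$\\
\hline
$\sigma(s)$ & $0$ & $0.37131$ & $0.64611$ & $0.84949$ & $1$\\
$\rho(s)$ & $3.43992$ & $2.97048$ & $2.58444$ & $2.26530$ & $2$\\
$\Phi_{\rm I}(s)$ & $0.1689$ & $0.1695$ & $0.1717$ & $0.1749$ & $0.1785$\\
$\Phi_{\rm II}(s)$ & $0.1732$ & $0.1701$ & $0.1692$ & $0.1701$ & $0.1721$\\
\hline
\end{tabular}
\end{center}
Lemma~\ref{lem:convex} in the appendix shows that $\rho$ and $1/\rho$ are convex and that $|\sigma''| \le 8.3$. Hence the second derivatives of $\Phi_{\rm I}$ and $\Phi_{\rm II}$ are at most $0.0611 \cdot 8.3<0.51$. Between consecutive points of the table, each function therefore lies below its chord by at most $0.51 \cdot (1/8)^2/8<0.001$. It follows that $\Phi(s) \ge 0.1679$ on $[0,1/2]$ in both cases.

By Lemmas~\ref{lem:plan} and~\ref{lem:int}, $\E[f(b)] \ge (0.1675-O(1/N))\cdot\opt$. Since $N \ge N_0$, this is at least $\opt/6$ once the absolute constant $N_0$ is large enough.
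\end{proof}

\section{A Separable Model}\label{sec:sep}
Suppose now that $f(b)=\sum_i f_i(b_i)$, where each $f_i$ is non-decreasing and $f_i(0)=0$. The functions $f_i$ need not be concave. The knapsack secretary problem is the case $c_i=1$. Here $w_i=f_i(x_i)$ and $m_i=f_i(c_i)$. Gains no longer depend on the state, so there is no need to store the distributions $\cD_S$.

\begin{theorem}\label{thm:sep}
For separable influence functions, there is a randomized $1/5$-competitive algorithm whose running time is polynomial in $n$, the total number of levels, and the encoding length of the values and sizes.
\end{theorem}
\begin{proof}
We keep the three statuses and the form of the schedule, and use
$$
\psi(\ell)=(1-2\ell)^+, \qquad \sigma(s)=2s, \qquad q(t)=Q(t) \ ,
$$
$$
\tau_0=3/20, \qquad \tau_1=2/5, \qquad v=15/16, \qquad a=3/20, \qquad D=9/20 \ .
$$
Then $\sqrt{a/v}=\tau_1$, and~\eqref{eq:Q} gives $Q(t)=0.570625-0.45t>0$ for $t \ge \tau_1$. The other properties of the schedule hold as before.

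The initial state is reserved with probability $R_0$, and open otherwise. At step $j$, with $S=S_j$, the algorithm solves the following linear program. Its variables are $r_i \ge 0$ and $p_{ik} \ge 0$, where $i \in S$ and $k$ ranges over the levels of $i$ of size at most $1/2$.
\begin{align*}
\text{maximize} \quad & \sum_i r_im_i+\sum_{i,k}p_{ik}f_i(k)\\
\text{subject to} \quad & \sum_i r_i \le A_j, \qquad \sum_i r_i+\sum_{i,k}2z_i(k)p_{ik} \le C_j, \qquad \sum_k p_{ik} \le Q_{j-1} \ \ \text{for all } i \in S.
\end{align*}
Let $i=i_j$. A reserved state allocates $c_i$ with probability $r_i/R_{j-1}$. An open state of load $\ell$ allocates level $k$ with probability $\psi(\ell)p_{ik}/Q_{j-1}$, and allocates nothing with the remaining probability. A state that is still reserved is then opened with the same probability as in Section~\ref{sec:alg}.

We claim that, conditioned on $S_j=S$, the state after step $j$ is reserved with probability $R_j$ and has expected potential at least $U_j$. The first assertion follows as in Lemma~\ref{lem:inv}. For the second, condition also on $i_j=i$. Let $Q'$ be the contribution of the open states to the expected potential before the step, so that $Q' \ge Q_{j-1}$ by induction. Let $\delta_i=\sum_k2z_i(k)p_{ik}$, and note that $\delta_i \le Q_{j-1}$. Allocating level $k$ lowers $\psi$ by at most $2z_i(k)$. After the allocation, these states therefore contribute at least
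$$
Q'(1-\delta_i/Q_{j-1}) \ge Q_{j-1}-\delta_i \ .
$$
The reserved states contribute $R_{j-1}-r_i$. Averaging over $i$ gives an expected potential of at least $U_{j-1}-C_j/j=U_j$, as claimed.

Under the same conditioning, the expected gain of the step is at least $r_im_i+\sum_kp_{ik}f_i(k)$, again because $Q' \ge Q_{j-1}$. Every plan for $S$ yields a feasible solution of the program of at least the same value, by taking $r_i=r'_i$ and $p_{ix_i}=p'_i$. Thus $\E[f(b)] \ge \sum_j\E[W(S_j)]/j$, and we may apply Lemma~\ref{lem:int} with $\rho \equiv 2$.

The integral~\eqref{eq:large} equals $0.075-27/2560+0.075\ln(25/4)>0.2018$. For the small agents, we choose as follows.
\begin{center}
\begin{tabular}{c|c|cc|cc}
\hline
 & & \multicolumn{2}{c|}{first phase} & \multicolumn{2}{c}{second phase}\\
Case & $T$ & $p(t)$ & $\zeta$ & $p(t)$ & $\zeta$\\
\hline
I & $0.5$ & $0.345$ & $0.35$ & $0.57-0.45t$ & $0.25$\\
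II & $0.4$ & $0.39$ & $0.15$ & $0.57-0.45t$ & $0.15$\\
\hline
\end{tabular}
\end{center}
These choices are admissible by the formula for $Q$, and since $-U'=0.15/t^2+0.45>v$ on $(0.4,0.5)$. The function $\Phi$ is now affine. The integrals in Appendix~\ref{app} give $\Phi(s) \ge 0.2086-0.004s$ in Case I, and $\Phi(s) \ge 0.2118-0.013s$ in Case II. Both bounds exceed $0.205$ on $[0,1/2]$. Hence $\E[f(b)] \ge (0.2018-O(1/N))\cdot\opt \ge \opt/5$ when $N_0$ is large enough.
\end{proof}

In the \emph{generalized assignment} problem there are several bins of known capacities. Each arriving agent reveals a size and a value for every bin, and may be assigned to at most one bin. The objective is the total value.

\begin{corollary}\label{cor:gap}
There is a polynomial-time $1/5$-competitive algorithm for generalized assignment in random order.
\end{corollary}
\begin{proof}
Scale all capacities to $1$, and discard the pairs of an agent and a bin that she does not fit. Maintain a separate state for each bin $h$. At step $j$, solve one linear program that contains a copy of the variables and constraints above for every bin, and whose objective is the sum of their objectives. Add variables $y_{ih} \ge 0$ and the constraints
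$$
\sum_h y_{ih} \le 1, \qquad r_{ih} \le y_{ih}R_{j-1}, \qquad \sum_kp_{ihk} \le y_{ih}Q_{j-1} \ .
$$
Offer the arriving agent $i$ to at most one bin, choosing bin $h$ with probability $y_{ih}$ independently of the states. That bin acts as before, with its allocation probabilities divided by $y_{ih}$. Every bin then carries out its opening stage.

Each bin thus has the same allocation probabilities as in Theorem~\ref{thm:sep}, so its invariant and its gain bound still hold. Fix an optimal assignment, and take a plan for each bin that involves only the agents assigned to it. Together these plans are feasible for the program, with $y_{ih}=1$ when $i$ is assigned to $h$. The corollary follows by applying Lemma~\ref{lem:int} to each bin and summing.
\end{proof}

\appendix
\section{Additional details}\label{app}
\begin{lemma}\label{lem:convex}
For the function $\sigma$ of Section~\ref{sec:main}, both $\rho$ and $1/\rho$ are convex on $[0,1/2]$. Moreover, $2 \le \rho \le 4$ and $|\sigma''| \le 8.3$ on this interval.
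\end{lemma}
\begin{proof}
Let $\Gamma=2\ln(10/3)$, so that $\sigma(s)=(1-e^{-\Gamma s})/\kappa$. Then $|\sigma''| \le \Gamma^2/\kappa<8.3$. The function $\rho(s)=(\Gamma/\kappa)\int_0^1e^{-\Gamma sy}\,dy$ is convex, and it decreases from $\Gamma/\kappa<3.44$ to $\rho(1/2)=2$. With $y=\Gamma s/2$, we have $1/\rho(s)=(\kappa/\Gamma)(y+y\coth y)$. This is convex, since $(y\coth y)''=2(y\coth y-1)/\sinh^2y \ge 0$.
\end{proof}

\noindent {\bf The integrals.} In a first phase, $p$ is constant. The integrals $M_0,\ldots,M_3$ then follow from
$$
\int_{\tau_0}^Tu=\ln\frac{T}{\tau_0}-(T-\tau_0), \qquad \int_{\tau_0}^T(1-t)u=\int_{\tau_0}^Tu-\int_{\tau_0}^T(1-t) \ .
$$
In a second phase, $p(t)=p_0-p_1t$. Writing $\xi=1-T$, we have
$$
M_3=p_0^2\Big(\ln\frac1T-\xi\Big)-p_0p_1\xi^2+p_1^2\Big(\frac{\xi^2}{2}-\frac{\xi^3}{3}\Big) \ .
$$
The last integral in~\eqref{eq:h}, which we denote by $M_4$, equals $2a\ln\frac{1+T}{2T}$ in Case I and $2a(\ln\frac1T-\xi)$ in Case II. The table lists all these quantities to six decimal places.

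\begin{center}
\small
\begin{tabular}{lcc|cc|ccccc}
\hline
Model & Case & Phase & $V$ & $\zeta$ & $M_0$ & $M_1$ & $M_2$ & $M_3$ & $M_4$\\
\hline
Submodular & I & $[0.125,0.6]$ & $0.8$ & $0.4$ & $0.475000$ & $0.133000$ & $0.037240$ & $0.085739$ & \\
 & & $[0.6,1]$ & $0.6$ & $0.4$ & $0.400000$ & $0.078400$ & $0.016307$ & $0.005965$ & $0.069044$\\
 & II & $[0.125,0.5]$ & $0.8$ & $0.12$ & $0.257813$ & $0.082500$ & $0.026400$ & $0.077157$ & \\
 & & $[0.5,1]$ & $0.6$ & $0.2$ & $0.500000$ & $0.108500$ & $0.025382$ & $0.013505$ & $0.046355$\\
\hline
Separable & I & $[0.15,0.5]$ & $0.9375$ & $0.35$ & $0.350000$ & $0.120750$ & $0.041659$ & $0.101644$ & \\
 & & $[0.5,1]$ & $0.45$ & $0.25$ & $0.500000$ & $0.116250$ & $0.029138$ & $0.015504$ & $0.121640$\\
 & II & $[0.15,0.4]$ & $0.9375$ & $0.15$ & $0.181250$ & $0.070688$ & $0.027568$ & $0.083591$ & \\
 & & $[0.4,1]$ & $0.45$ & $0.15$ & $0.600000$ & $0.153000$ & $0.042660$ & $0.032293$ & $0.094887$\\
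\hline
\end{tabular}
\end{center}

\end{document}
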